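# Bayesian Coreset Lower Bounds by Translation

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian coreset approximates a posterior by reweighting a few of the observations. Manousakas, Xu, Mascolo and Campbell showed that in Gaussian mean inference, even the best coreset of a given size has Kullback–Leibler (KL) divergence from the posterior that grows with the dimension. Their proof evaluates the divergence in closed form, bounds its covariance terms, and solves a relaxed optimization problem over the weights. We replace these steps with one observation: a single translation of the true posterior lowers the divergence of *every* coreset on a given support by the same amount. Since divergences are nonnegative, that amount is a lower bound. This proves the original result with the same constant, probability and parameter range. Because it needs no formula for the divergence, the argument also extends to a class of nonconjugate priors.

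## 1 Introduction

The cost of Bayesian computation typically grows with the number of observations. *Bayesian coresets* [7] reduce it by keeping a small weighted subset of the data, which may be chosen to minimize the KL divergence to the posterior [3]. Manousakas et al. [8, Proposition 1] found a basic obstruction to this approach: a nonasymptotic lower bound on the error of every coreset with fewer points than dimensions. This is their main theoretical result, and their reason for summarizing with synthetic *pseudodata* instead.

The only earlier proof of this bound that we know of is the original one [8, Supp. A]. It starts from the formula for the divergence between two multivariate Gaussians, which is also used in later analysis of the same model [4, App. B]. Campbell [2, Sec. 4.2] proves a lower bound for much more general models, but it is asymptotic in the dataset size and does not give the finite-sample statement. Our approach draws on known ideas from elsewhere: the Pythagorean identity for KL divergence [5] (see [6] for a recent elementary account), the link between translations, curvature bounds and entropy inequalities [1, Sec. 5.4], and symmetry arguments in variational inference [9].

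In this work, we prove the bound of [8] by comparing the posterior with one of its translates. The deterministic part of the proof takes two displayed lines, and its only inequality is $\mathrm{D_{KL}}\ge 0$. The probabilistic part, a $\chi^2$ law followed by a union bound over supports, is due to [8] and is proved again here. We then show that the same translation handles spherically symmetric priors for which no closed-form divergence is available. Complete proofs are in Supp. A, and they invoke no result from the cited papers.

## 2 Bayesian Coresets

Consider observations $X_1,\dots,X_N\in\mathbb R^d$, a likelihood $\mathcal N(\theta,I)$, and a prior density $\pi_0$. Weights $w\in\mathbb R^N_+$ define the coreset posterior

$$
\pi_w(\theta)\propto\pi_0(\theta)\exp\Big(-\frac12\sum_{n=1}^N w_n\|X_n-\theta\|^2\Big),
$$

and setting every weight to 1 gives the true posterior $\pi$. A coreset of size $M\le N$ is a weight vector with at most $M$ nonzero entries, written $\|w\|_0\le M$. Its error is

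$$
\mathrm{D_{KL}}(\pi_w\|\pi)=\mathbb E_{\pi_w}[\log\pi_w(\theta)-\log\pi(\theta)].
$$

### 2.1 High-dimensional data

Proposition 1 is the lower bound of Manousakas et al. We state it simultaneously for all coresets of size $M$, so it applies in particular to the optimal one. Throughout, $F_k$ denotes the $\chi^2$ distribution function with $k$ degrees of freedom. The new proof is in Supp. A.1.

**Proposition 1** ([8]). *Let $\pi_0=\mathcal N(0,I)$, and draw $X_1,\dots,X_N$ independently from $\mathcal N(0,I)$ on $\mathbb R^d$. Fix a coreset size $M<d$ and $\delta\in[0,1]$. With probability at least $1-\delta$, every $w\ge0$ with $\|w\|_0\le M$ satisfies*

$$
\mathrm{D_{KL}}(\pi_w\|\pi)\ \ge\ \frac12\,\frac{N-M}{1+N}\,F_{d-M}^{-1}\!\left(\delta\binom NM^{-1}\right).
$$

For each candidate support, the proof in [8] arrives at a $\chi^2$ variable in four steps:

1. Write out the Gaussian KL formula, with its log-determinant, trace and mean terms.
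2. Remove the covariance terms using $\log x\le x-1$.
3. Expand the mean term as a quadratic in $w/(1+1^Tw)$, and relax this to an unconstrained vector.
4. Minimize the quadratic by inverting the Gram matrix of the selected points, which is almost surely nonsingular, and recognize a projection in the result.

One can shorten steps 3 and 4 by using the nearest-point property of projections, but steps 1 and 2 then remain. The argument below needs none of the four.

## 3 Translated Posteriors

The pseudodata of [8] turn out to be useful for proving the lower bound itself. Suppose we project every observation onto the span of the selected points. The selected points do not move, so the coreset posterior is unchanged. The true posterior does move, and the coreset must pay for that displacement whatever its weights are.

### 3.1 Gaussian prior

Let $S=\sum_{n=1}^NX_n$, and let $P$ project onto the orthogonal complement of the selected points. The posterior given the pseudodata $X_n-PX_n$ is the translate $\pi(\cdot+h)$, where $h=PS/(1+N)$. The log-ratio of this density to $\pi$ is an affine function of $P\theta$, and $P\theta$ has mean zero under every coreset posterior on the given support. As verified in Supp. A.1, taking expectations gives

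$$
\mathrm{D_{KL}}(\pi_w\|\pi)=\mathrm{D_{KL}}\big(\pi_w\,\|\,\pi(\cdot+h)\big)+\frac{\|PS\|^2}{2(1+N)}.
$$

This is an instance of the Pythagorean identity [5]. All dependence on the weights lies in the first term on the right, which we discard. There is thus nothing to optimize, and neither the covariance of $\pi_w$ nor any normalizing constant has to be evaluated.

### 3.2 Nonconjugate priors

Conjugacy is not essential to this argument. Symmetry of the prior suffices to cancel the linear term, and a curvature bound suffices to control the quadratic one. Proposition 2, proved in Supp. A.2, makes this precise. It is not needed for Proposition 1.

**Proposition 2.** *Let $\pi_0$ be a positive, twice continuously differentiable density that depends only on $\|\theta\|$, and suppose $\nabla^2\log\pi_0\succeq-LI$ for some $L>0$. Then the conclusion of Proposition 1 holds for this prior, with $L+N$ in place of $1+N$.*

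For example, let $\pi_0$ be a finite mixture of densities $\mathcal N(0,\sigma_k^2I)$ with every $\sigma_k\ge1$. Then $\log\pi_0(\theta)+\|\theta\|^2/2$ is a log-sum-exp of convex functions, and hence is convex. We may therefore take $L=1$, and the bound of Proposition 1 holds unchanged. Here $\pi_w$ and $\pi$ are Gaussian mixtures, so the formula with which the original proof begins does not apply.

## 4 Conclusion

We derived the high-dimensional coreset lower bound of [8] from one translation of the posterior, nonnegativity of KL divergence, and a union bound. The translation removes both the Gaussian divergence calculation and the optimization over weights. It also shows that the obstruction persists for nonconjugate priors with spherical symmetry and a one-sided curvature bound.

## Broader Impact

This work is theoretical. Its bounds concern isotropic Gaussian data and coresets with fewer points than dimensions, and should not be read as evidence against coresets in other regimes.

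## A Technical Results and Proofs

### A.1 Gaussian prior

With $S=\sum_nX_n$, multiplying the prior by the likelihood gives

$$
\pi(\theta)\propto\exp\Big(\theta^TS-\frac{1+N}{2}\|\theta\|^2\Big).
$$

Likewise, $\pi_w$ is a Gaussian whose mean is a scalar multiple of $\sum_nw_nX_n$.

*Proof of Proposition 1.* The claim is trivial if $M=N$ or $\delta\in\{0,1\}$, so assume otherwise. Fix $\mathcal I\subseteq\{1,\dots,N\}$ with $|\mathcal I|=M$. Let $P$ be the orthogonal projection onto $\{X_n:n\in\mathcal I\}^\perp$, and put $h=PS/(1+N)$. Since $S^TPS=\|PS\|^2$,

$$
\log\frac{\pi(\theta+h)}{\pi(\theta)}
=h^TS-(1+N)\Big(h^T\theta+\frac{\|h\|^2}{2}\Big)
=\frac{\|PS\|^2}{2(1+N)}-S^TP\theta. \tag{1}
$$

If $w$ vanishes outside $\mathcal I$, then $P$ sends the mean of $\pi_w$ to zero. Averaging Eq. (1) under $\pi_w$ therefore gives

$$
0\le \mathrm{D_{KL}}\big(\pi_w\,\|\,\pi(\cdot+h)\big)
=\mathrm{D_{KL}}(\pi_w\|\pi)-\frac{\|PS\|^2}{2(1+N)}. \tag{2}
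$$

Next, $PS=P\sum_{n\notin\mathcal I}X_n$. This last sum has law $\mathcal N(0,(N-M)I)$ and is independent of $P$, which has rank at least $d-M$. Conditionally on $P$, the variable $\|PS\|^2/(N-M)$ is thus a sum of at least $d-M$ independent squared standard normals. For $t=F_{d-M}^{-1}\big(\delta\binom NM^{-1}\big)$, it follows that

$$
\mathbb P\big(\|PS\|^2<(N-M)t\big)\le F_{d-M}(t)=\delta\binom NM^{-1}. \tag{3}
$$

By a union bound, with probability at least $1-\delta$ we have $\|PS\|^2\ge(N-M)t$ for all $\binom NM$ sets $\mathcal I$. Every coreset of size $M$ vanishes outside one of these sets, so Eq. (2) gives the claim. $\square$

### A.2 Nonconjugate priors

*Proof of Proposition 2.* Eq. (3) and the union bound do not involve the prior. With $\mathcal I$ and $P$ as above, it therefore suffices to show that every $w\ge0$ vanishing outside $\mathcal I$ satisfies

$$
\mathrm{D_{KL}}(\pi_w\|\pi)\ge\kappa:=\frac{\|PS\|^2}{2(L+N)}.
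$$

Put $h=PS/(L+N)$, and define

$$
a(\theta)=\log\frac{\pi_w(\theta)}{\pi(\theta)},\qquad
b(\theta)=\log\frac{\pi_w(\theta)}{\pi(\theta+h)},\qquad
g(\theta)=h^T\big(\nabla\log\pi_0(\theta)-N\theta\big).
$$

We have $\nabla\log\pi(\theta)=S-N\theta+\nabla\log\pi_0(\theta)$ and $\nabla^2\log\pi\succeq-(L+N)I$. Taylor's theorem gives

$$
a(\theta)-b(\theta)\ \ge\ h^T\nabla\log\pi(\theta)-\frac{L+N}{2}\|h\|^2=\kappa+g(\theta). \tag{4}
$$

The reflection $R=I-2P$ preserves $\pi_0$ and fixes each $X_n$ with $n\in\mathcal I$, so it preserves $\pi_w$. Moreover, $Rh=-h$ and $\nabla\log\pi_0(R\theta)=R\nabla\log\pi_0(\theta)$, so $g(R\theta)=-g(\theta)$. Adding Eq. (4) at $\theta$ and at $R\theta$ yields

$$
a(\theta)+a(R\theta)\ \ge\ b(\theta)+b(R\theta)+2\kappa.
$$

The negative parts of $a$ and $b$ are $\pi_w$-integrable, because $\mathbb E_{\pi_w}e^{-a}=\mathbb E_{\pi_w}e^{-b}=1$. We may thus integrate against $\pi_w$ and divide by two, obtaining

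$$
\mathrm{D_{KL}}(\pi_w\|\pi)\ \ge\ \mathrm{D_{KL}}\big(\pi_w\,\|\,\pi(\cdot+h)\big)+\kappa\ \ge\ \kappa.\qquad\square
$$
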